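# Near-exact extended formulations for single arc and series-parallel design problems with set-ups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fixed-charge flows with modular capacities on two-terminal series-parallel networks. The model includes capacitated lot-sizing with batches and supplier selection. For a network with $n$ arcs and integer data of total capacity below $2^L$, we construct a semidefinite relaxation of size $(nL/\varepsilon)^{O(1)}$ and a linear relaxation of quasi-polynomial size $(nL/\varepsilon)^{O(\log L/\log\log L)}$. Neither depends on the objective. For every nonnegative cost vector, each has value at least $1-\varepsilon$ times the mixed integer optimum.

For the single arc design set with set-ups and arbitrary capacities, relaxations of the same sizes imply every valid inequality up to a factor $1-\varepsilon$, once the inequality is written with nonnegative coefficients on the slacks of the bounds. For minimum knapsack, the linear relaxation lowers the gap of the published quasi-polynomial formulations from $2+\varepsilon$ to $1+\varepsilon$.

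*Keywords:* Mixed integer programming; Extended formulations; Integrality gap; Network design; Lot-sizing

## 1. Introduction

The single arc design set with set-ups is

$$X=\Big\{(x,z,y)\in\mathbb R^n_+\times\{0,1\}^n\times\{0,\dots,U\}\ \Big|\ \sum_{j\in N}x_j\le dy,\ x_j\le c_jz_j,\ z_j\le y,\ j\in N\Big\},$$

where $N=\{1,\dots,n\}$, the data are integer, $0<c_j<d$, and $1\le U\le\lceil\sum_j c_j/d\rceil$. It was introduced by Agra, Doostmohammadi and Louveaux [1], who extended to it the flow cover inequalities [20] and the residual capacity inequalities [19]. For equal capacities they gave a compact formulation of $P=\mathrm{conv}(X)$. They then measured how much of the integrality gap their inequalities close on the Lot-sizing with Supplier Selection Problem (LSSP), in which each period contributes such a set.

For arbitrary capacities there is no small exact linear formulation. Knapsack polytopes occur as faces of $P$, and some of them need extended formulations of size $2^{\Omega(\sqrt n)}$ [21]. We ask how much of the gap a small formulation can be guaranteed to close, both for $X$ and for the whole multi-period problem.

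The set $X$ describes $n$ parallel arcs in series with one modular arc. Repeating series and parallel compositions, starting from single arcs, gives the two-terminal series-parallel digraphs. For such a digraph $G$ with arc set $E$, let

$$Y=\big\{(x,y)\in\mathbb R^E\times\mathbb Z^E \mid x\text{ is a flow in }G,\ \ l_e\le x_e\le d_ey_e,\ \ 0\le y_e\le U_e,\ e\in E\big\}.$$

Here $l_e\ge0$ and $d_e,U_e\ge1$ are integers, and a flow is conserved at every node other than the two terminals. Demands are modelled by lower bounds. Minimum knapsack, single-item capacitated lot-sizing and the LSSP are special cases (see Section 4).

Throughout, $1/\varepsilon\ge2$ and $L\ge4$ are integers, and $k$ is the least integer with $k^k\ge L$. Thus $k=O(\log L/\log\log L)$ and $k^k=L^{O(1)}$. We write $[\,\cdot\,]$ for the indicator of a condition. The *size* of a formulation is its number of variables and constraints, plus the order of its semidefinite constraint if it has one.

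For minimum knapsack, Carr et al. [8] proved the following.

**Proposition 1.1.** *For the set $\{z\in\{0,1\}^n\mid\sum_jc_jz_j\ge D\}$, the bounds $0\le z\le1$ and the inequalities*

$$\sum_{j\notin S}\min\{c_j,D_S\}\,z_j\ge D_S,\qquad\text{for all }S\subseteq N\text{ with }D_S=D-\sum_{j\in S}c_j>0,$$

*have integrality gap at most $2$ for all nonnegative costs.*

Carnes and Shmoys [7] obtained the factor $2$ for capacitated lot-sizing from flow cover inequalities. On series-parallel networks, imposing the inequalities of Proposition 1.1 on every cut can leave a gap of order $n$ [9]. All these systems have exponential size. Bazzi et al. [4] found a smaller one, which was made constructive in [12].

**Proposition 1.2.** *Minimum knapsack has a linear relaxation, independent of the costs, with $(1/\varepsilon)^{O(1)}n^{O(\log n)}$ inequalities and integrality gap at most $2+\varepsilon$.*

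Van Vyve and Wolsey [24] asked for small knapsack formulations with gap $1+\varepsilon$. For maximum knapsack, Bienstock [5] gave one of size $n^{O(1/\varepsilon)}$; see [10] for recent work on packing problems. Bienstock and McClosky [6] reach $1+\varepsilon$ for minimum knapsack with a formulation that depends on the objective. We know of no published cost-independent formulation of subexponential size with gap below $2$, even for minimum knapsack. Our main result is the following.

**Theorem 1.1.** *Let $G$ be two-terminal series-parallel with $n$ arcs, let $Y\neq\emptyset$, and let $\sum_ed_eU_e<2^L$. There is a convex set $Q\supseteq Y$ such that, for all $\alpha,\gamma\in\mathbb R^E_+$,*

$$\inf_{Q}\ \sum_{e}\big(\alpha_e(x_e-l_e)+\gamma_ey_e\big)\ \ge\ (1-\varepsilon)\min_{Y}\ \sum_{e}\big(\alpha_e(x_e-l_e)+\gamma_ey_e\big).$$

*One can take $Q$ to be the projection of either*

*(a) a linear formulation of size $(nL/\varepsilon)^{O(k)}$, or*

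*(b) a semidefinite formulation of size $(nL/\varepsilon)^{O(1)}$.*

*Each formulation can be written down in time polynomial in the stated bound.*

The same guarantee follows for the costs $\sum_e(\alpha_ex_e+\gamma_ey_e)$, which differ by a nonnegative constant.

For a fixed cost vector, problems of this kind have approximation schemes based on dynamic programming with rounded costs [14, 16]. These distinguish only polynomially many intervals of flow values, but the intervals depend on the costs. One variable for each flow value serves all costs, at pseudo-polynomial size [3]. We instead introduce variables for check sums of the binary digits of the flows. The indicator of *every* interval is then close to a linear function of the same few variables. The main point is to choose the check sums so that the relaxation itself implies the error bound.

Comparing numbers through check sums of their prefixes is a standard device in communication complexity [17], and protocols are linked to extended formulations in [11, 4]. We also use the product constructions of Sherali and Adams [23] and Lasserre [18], the inductive proof of the Schwartz–Zippel lemma [22], and error reduction by expander walks [2].

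Section 2 develops the inequalities for check sums. Section 3 builds the formulation and proves its guarantee for nondecreasing step costs. Section 4 derives Theorem 1.1 and the results for the LSSP, for $X$ and for knapsack sets. Section 5 discusses limitations. One proof is deferred to the Appendix.

## 2. Valid inequalities from check sums

### 2.1. Two types of relaxation

Let $\Omega$ be the set of binary vectors of some fixed length, viewed as a vector space over $\mathbb F_2$. A *check* is a linear map $h:\Omega\to\mathbb F_2^\rho$. Its *atoms* are the $2^\rho$ real-valued functions $[h(\omega)=\beta]$, $\beta\in\mathbb F_2^\rho$. The *weight* of a list of checks is its total number of atoms.

Fix a list of checks and declare some atoms *forbidden*. A vector $\omega$ is *admissible* if all forbidden atoms vanish at $\omega$. A *monomial of degree $t$* is a product of at most $t$ atoms, the empty product being $1$. It is *null* if one of its factors is forbidden.

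**Definition 2.1.** *The cone $\mathcal K_t$ of functions on $\Omega$ is defined in one of two ways.*

- *Linear case: its elements are nonnegative combinations of monomials of degree $t$, plus real combinations of null monomials of degree $t$.*
- *Semidefinite case: its elements are sums of squares of real combinations of monomials of degree $t$, plus real combinations of null monomials of degree $2t$.*

A monomial equals its square, so the linear cone is contained in the semidefinite one. In both cases the following rules are immediate.

- **(R1)** If $F\in\mathcal K_s$ and $F'\in\mathcal K_t$, then $FF'\in\mathcal K_{s+t}$.
- **(R2)** A function of the value of a single check belongs to $\mathcal K_1$ if it is nonnegative at every value that is not forbidden.

Let $\mathcal R$ be the set of linear functionals $\Lambda$ on the span of the monomials of degree $10$ such that

$$\Lambda(1)=1,\qquad\Lambda(F)\ge0\quad\text{for all }F\in\mathcal K_5. \tag{1}$$

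Evaluation at an admissible vector belongs to $\mathcal R$.

**Lemma 2.1.** *For a list of weight $\sigma$, the set $\mathcal R$ has an explicit formulation of size $\sigma^{O(1)}$. It is linear in the linear case and semidefinite in the semidefinite case.*

*Proof.* Each atom has the expansion

$$[h(\omega)=\beta]=2^{-\rho}\sum_{\xi\in\mathbb F_2^\rho}(-1)^{\xi\cdot\beta}(-1)^{\xi\cdot h(\omega)}.$$

Hence the monomials of degree $10$ are explicit combinations of at most $(\sigma+1)^{10}$ characters of $\Omega$. Take one variable for the value of $\Lambda$ on each distinct character. Distinct characters are linearly independent, so every assignment of these variables defines a linear functional.

Impose $\Lambda(1)=1$. In the linear case, require $\Lambda(F)\ge0$ for each monomial $F$ of degree $5$, with equality if $F$ is null. In the semidefinite case, require $\Lambda$ to vanish on the null monomials of degree $10$, and require the matrix $(\Lambda(FF'))$, indexed by the monomials of degree $5$, to be positive semidefinite. □

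### 2.2. Tests for the zero vector

**Definition 2.2.** *Let $0<\delta<1$. A $\delta$-test consists of a list of checks on $\mathbb F_2^L$, which includes the coordinates $w_1,\dots,w_L$ and has no forbidden atoms, and a function $\theta:\mathbb F_2^L\to\mathbb R$ such that*

$$\theta(0)=1,\qquad\theta\in\mathcal K_1,\qquad w_p(\delta-\theta)\in\mathcal K_3\quad(p=1,\dots,L).$$

Thus $\theta$ is within $\delta$ of $[w=0]$, and this fact is implied by the relaxation.

**Proposition 2.1.** *In the linear case there is an explicit $\delta$-test of weight $L^{O(1)}\delta^{-2k}$. It even satisfies $w_p(\delta-\theta)\in\mathcal K_2$.*

*Proof.* Let $q$ be the power of $4$ with $k^2/\delta\le q<4k^2/\delta$. Assign distinct exponent vectors $\nu(p)\in\{0,\dots,k-1\}^k$ to the positions $p=1,\dots,L$. Put

$$f_w(T_1,\dots,T_k)=\sum_pw_pT^{\nu(p)}\in\mathbb F_q[T_1,\dots,T_k],\qquad\theta(w)=q^{-k}\sum_{r\in\mathbb F_q^k}[f_w(r)=0].$$

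Fix $p$ and write $\nu=\nu(p)$. For $0\le j\le k$ and $r\in\mathbb F_q^j$, let $h_{p,r}(w)$ be the coefficient of $T_{j+1}^{\nu_{j+1}}\cdots T_k^{\nu_k}$ in $f_w(r,T_{j+1},\dots,T_k)$. It equals $w_p$ for $j=0$ and $f_w(r)$ for $j=k$.

For $j<k$, the map $s\mapsto h_{p,(r,s)}(w)$ is given by a polynomial of degree less than $k$. Its coefficient vector $\mathbf h_{p,r}(w)\in\mathbb F_q^k$ is $\mathbb F_2$-linear in $w$, and one of its entries is $h_{p,r}(w)$.

As checks take the coordinates, the maps $w\mapsto f_w(r)$, and all the maps $\mathbf h_{p,r}$. The weight is $O(Lq^{2k})=L^{O(1)}\delta^{-2k}$. Clearly $\theta(0)=1$ and $\theta\in\mathcal K_1$.

A nonzero polynomial of degree less than $k$ has fewer than $k$ roots. Therefore

$$[h_{p,r}=0]+\frac kq-\frac1q\sum_{s\in\mathbb F_q}[h_{p,(r,s)}=0]$$

is a nonnegative function of $\mathbf h_{p,r}$, and it lies in $\mathcal K_1$ by (R2). Average it over $r\in\mathbb F_q^j$ and add over $j=0,\dots,k-1$. The sum telescopes to $1-w_p+k^2/q-\theta$, so $1-w_p+\delta-\theta\in\mathcal K_1$. Multiplying by the atom $w_p$ gives $w_p(\delta-\theta)\in\mathcal K_2$. □

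**Proposition 2.2.** *In the semidefinite case there is an explicit $\delta$-test of weight $(L/\delta)^{O(1)}$.*

This is proved in the Appendix. All later arguments apply to both cases.

### 2.3. Approximate indicators of intervals

Let $u=(u_1,\dots,u_L)$ be $L$ of the bits of $\omega$, read as an integer with the most significant digit first. Put $u^{[j]}=(u_1,\dots,u_j,0,\dots,0)$. To *attach* a $\delta$-test to $u$ means to include the checks $h(u^{[j]})$ for all checks $h$ of the test and all $0\le j\le L$.

We identify a binary word $a$ of length $j\le L$ with the *dyadic interval* of integers whose first $j$ digits form $a$. Padding $a$ with zeros and adding modulo $2$, define

$$\theta_a=\theta(u^{[j]}+a),\qquad\pi_a=\sum_{p\le j}[u_p\ne a_p].$$

There are exponentially many words, but the same checks serve all of them.

**Lemma 2.2.** *Suppose that a $\delta$-test is attached to $u$.*

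*(i) For every word $a$ of length $j$ we have $\theta_a\in\mathcal K_1$ and $[u_p\ne a_p](\delta-\theta_a)\in\mathcal K_3$ for $p\le j$. Moreover, $L\delta-\pi_a\theta_a\in\mathcal K_3$.*

*(ii) Let $\mathcal A$ partition $\{0,\dots,2^L-1\}$ into at most $M$ dyadic intervals, and let $Z=\sum_{a\in\mathcal A}\theta_a$. Then $Z-1\in\mathcal K_3$ and $1+M\delta-Z\in\mathcal K_3$.*

*Proof.* (i) The substitution $w=u^{[j]}+a$ turns the atom $[h(w)=\beta]$ into the atom $[h(u^{[j]})=\beta+h(a)]$. For $p\le j$ it turns $w_p$ into $[u_p\ne a_p]$. This gives the first two claims. The third follows from

$$L\delta-\pi_a\theta_a=\delta(L-\pi_a)+\pi_a(\delta-\theta_a).$$

(ii) Let $a$ have length $p-1<L$. Then $\theta_{a0}=\theta_a$ where $u_p=0$, and $\theta_{a1}=\theta_a$ where $u_p=1$. Hence

$$\theta_{a0}+\theta_{a1}-\theta_a=u_p\theta_{a0}+(1-u_p)\theta_{a1}.$$

By (i), both this function and $\delta$ minus this function lie in $\mathcal K_3$. The empty word has $\theta_a=1$, and $\mathcal A$ arises from it by fewer than $M$ halvings. Adding over the halvings proves (ii). □

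## 3. The case of step costs

Let $G$ be two-terminal series-parallel with $n$ arcs and integer bounds $0\le l_e\le c_e$, where $\sum_ec_e<2^L$. In this section a *feasible flow* is an integer flow within these bounds, and we assume that one exists.

For each arc, let $\{l_e,\dots,c_e\}$ be partitioned into intervals $I_{e1},\dots,I_{em_e}$, listed in increasing order. Put $m=\sum_em_e$. Each feasible flow $x$ defines a vector $\zeta$ by $\zeta_{ei}=[x_e\in I_{ei}]$. Let $W$ be the set of these vectors. A cost vector $g$ is *monotone* if $0\le g_{e1}\le\dots\le g_{em_e}$ for all $e$.

**Theorem 3.1.** *Under these assumptions there is a convex set $Q_W\supseteq W$, on which $\zeta\ge0$ and $\sum_i\zeta_{ei}=1$ for all $e$, such that*

$$\inf_{Q_W}g\zeta\ \ge\ (1-\varepsilon)\min_Wg\zeta\qquad\text{for every monotone }g.$$

*It can be given by a linear formulation of size $(mL/\varepsilon)^{O(k)}$ or by a semidefinite formulation of size $(mL/\varepsilon)^{O(1)}$. Each is constructible in time polynomial in the stated bound.*

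### 3.1. An extended formulation

Fix a decomposition of $G$ into binary series and parallel compositions. It has $2n-1$ *components* $H$, among them the arcs and $G$ itself. If $H$ is composed of $H'$ and $H''$, call a triple $(v,v',v'')\in\{0,\dots,2^L-1\}^3$ *consistent* when

$$v=v'=v''\quad\text{(series)},\qquad v=v'+v''\quad\text{(parallel)}.$$

Set

$$K=\frac{2n}\varepsilon,\qquad M=(K+1)L+1,\qquad\delta=\frac{\varepsilon}{96\,nLM^3}.$$

The bits, checks and forbidden atoms are as follows.

**Values.** Each component $H$ has $L$ bits $u^H$, with a $\delta$-test attached.

**Carries.** Each component $H$ composed of $H'$ and $H''$ has its own bits $\kappa_0,\dots,\kappa_L$. For each $p=1,\dots,L$, one check reads $(u^H_p,u^{H'}_p,u^{H''}_p,\kappa_{p-1},\kappa_p)$. For a parallel composition we forbid the values that violate

$$u^{H'}_p+u^{H''}_p+\kappa_p=u^H_p+2\kappa_{p-1}.$$

For a series composition we forbid the values with unequal digits or a nonzero carry. In both cases we also forbid $\kappa_0=1$ when $p=1$, and $\kappa_L=1$ when $p=L$.

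**Labels.** Split each $I_{ei}$ into at most $2L$ dyadic intervals, and let $\mathcal D_e$ collect those obtained for arc $e$. The arc has a label of $\lceil\log_2(|\mathcal D_e|+1)\rceil$ bits, and each $b\in\mathcal D_e$ is named by one value of the label. One check reads the label. Let $t_b$ be its atom for the name of $b$; values that name no interval are forbidden. For each $p$, another check reads the label together with $u^e_p$. We forbid its atom $t_b[u^e_p\ne b_p]$ whenever $b$ has length at least $p$.

Let $Q_W$ be the set of vectors

$$\zeta_{ei}=\sum_{b\in\mathcal D_e,\ b\subseteq I_{ei}}\Lambda(t_b),\qquad\Lambda\in\mathcal R. \tag{2}$$

A feasible flow gives an admissible bit vector: record the flow value in each component, the carries of the additions, and the intervals containing the arc flows. Hence $W\subseteq Q_W$. By (R2), $\zeta\ge0$ and $\sum_i\zeta_{ei}=\Lambda(1)=1$ on $Q_W$.

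Since $1/\delta=(nL/\varepsilon)^{O(1)}$, the bounds on size and time follow from Lemma 2.1 and Propositions 2.1 and 2.2. No cost vector has been used so far.

### 3.2. Strength of the formulation

Fix a monotone $g$. If $\min_Wg\zeta=0$ there is nothing to prove, so scale $g$ to make this minimum $1$. Define the rounded costs

$$\hat g_{ei}=\min\{1,\lfloor Kg_{ei}\rfloor/K\}.$$

For $0\le v<2^L$, let $F_H(v)$ be the smaller of $1$ and the least rounded cost of a feasible flow of value $v$ in $H$. If there is no such flow, put $F_H(v)=1$.

**Lemma 3.1.** *The functions $F_H$ have the following properties.*

*(i) $F_G(v)\ge1-\varepsilon/2$ for all $v$.*

*(ii) $F_H(v)\le F_{H'}(v')+F_{H''}(v'')$ for every consistent triple.*

*(iii) There is a partition $\mathcal A_H$ of $\{0,\dots,2^L-1\}$ into at most $M$ dyadic intervals, on each of which $F_H$ is constant.*

*Proof.* (i) Consider a feasible flow in $G$. Either some arc has rounded cost $1$, or rounding loses at most $n/K=\varepsilon/2$ in total.

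(ii) If the right-hand side is below $1$, both of its terms are attained by flows. These combine into a feasible flow of value $v$ in $H$.

(iii) Suppose that $x$ is a feasible flow of value $v$ in $H$, and that some feasible flow in $H$ has smaller value. We claim that there is a feasible flow $x'\le x$ of value $v-1$. This is clear for an arc. For a series composition, apply induction to both parts. For a parallel composition, the smaller flow has smaller value in one of the parts, and we apply induction there.

The feasible values therefore form an interval. The function $F_H$ is nondecreasing on this interval and equals $1$ outside it. Its values are multiples of $1/K$ in $[0,1]$, so it has at most $K+1$ jumps. Starting from the whole range, halve every dyadic interval on which $F_H$ is not constant. At each of the $L$ levels, at most $K+1$ intervals are halved. □

Using the functions $\theta_a$ of $u^H$, define

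$$Z_H=\sum_{a\in\mathcal A_H}\theta_a,\qquad\phi_H=\sum_{a\in\mathcal A_H}F_H(a)\theta_a,\qquad\psi_e=\sum_{b\in\mathcal D_e}F_e(b)t_b.$$

Here $F_H(a)$ is the value of $F_H$ on $a$. Note that $F_e(b)=\hat g_{ei}$ for $b\subseteq I_{ei}$.

Write $F\preceq F'$ when $F'-F\in\mathcal K_5$. The functions $\theta_a,Z_H,\phi_H,\psi_e$ lie in $\mathcal K_1$. By Lemma 2.2 and $M\delta\le1$,

$$1\preceq Z_H\preceq1+M\delta,\qquad\phi_H\preceq2,\qquad\theta_a\preceq2\quad(a\in\mathcal A_H), \tag{3}$$

and all these differences lie in $\mathcal K_3$. Every use of (R1) below has either one factor in $\mathcal K_3$ and at most two in $\mathcal K_1$, or at most four factors in $\mathcal K_1$. Thus we never leave $\mathcal K_5$.

**Lemma 3.2.** *Let $H$ be composed of $H'$ and $H''$. Let $a\in\mathcal A_H$, $a'\in\mathcal A_{H'}$ and $a''\in\mathcal A_{H''}$. If $a\times a'\times a''$ contains no consistent triple, then*

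$$\theta_a\theta_{a'}\theta_{a''}\preceq12L\delta.$$

*Proof.* Let $\pi=\pi_a+\pi_{a'}+\pi_{a''}$, where the three terms refer to $u^H,u^{H'},u^{H''}$. Write $\pi=\sum_p\pi^p$, where $\pi^p$ counts the mismatches at position $p$. We first show that $\pi-1\in\mathcal K_1$.

View each allowed value of the $p$-th carry check as an arc of length $\pi^p$ from node $(p-1,\kappa_{p-1})$ to node $(p,\kappa_p)$. The paths from $(0,0)$ to $(L,0)$ correspond to the consistent triples. By assumption they all have length at least $1$.

For $0<p<L$, let $\Delta_p(\kappa)$ be the smaller of $1$ and the distance from $(0,0)$ to $(p,\kappa)$. Put $\Delta_0\equiv0$ and $\Delta_L\equiv1$. Then

$$\pi-1=\sum_{p=1}^L\big(\pi^p+\Delta_{p-1}(\kappa_{p-1})-\Delta_p(\kappa_p)\big).$$

Each summand is a function of one check and is nonnegative at its allowed values. So $\pi-1\in\mathcal K_1$ by (R2).

It follows that $\theta_a\theta_{a'}\theta_{a''}\preceq\pi\,\theta_a\theta_{a'}\theta_{a''}$. By Lemma 2.2(i) and (3),

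$$\pi_a\theta_a\theta_{a'}\theta_{a''}\preceq L\delta\,\theta_{a'}\theta_{a''}\preceq2L\delta\,\theta_{a''}\preceq4L\delta.$$

The terms with $\pi_{a'}$ and $\pi_{a''}$ satisfy the same bound. □

**Proposition 3.1.** *If $H$ is composed of $H'$ and $H''$, then*

$$\phi_H\preceq\phi_{H'}+\phi_{H''}+24LM^3\delta.$$

*Proof.* Expanding the products gives

$$Z_H\phi_{H'}Z_{H''}+Z_HZ_{H'}\phi_{H''}-\phi_HZ_{H'}Z_{H''}=\sum_{a,a',a''}\big(F_{H'}(a')+F_{H''}(a'')-F_H(a)\big)\theta_a\theta_{a'}\theta_{a''}.$$

There are at most $M^3$ coefficients on the right, and each is at least $-1$. By Lemma 3.1(ii), a coefficient is negative only if $a\times a'\times a''$ contains no consistent triple. By Lemma 3.2, the right-hand side is therefore $\succeq-12LM^3\delta$.

By (3), we have $\phi_H\preceq\phi_HZ_{H'}\preceq\phi_HZ_{H'}Z_{H''}$. Also,

$$Z_H\phi_{H'}Z_{H''}\preceq(1+M\delta)^2\phi_{H'}\preceq(1+3M\delta)\phi_{H'}\preceq\phi_{H'}+6M\delta,$$

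and likewise with $H'$ and $H''$ exchanged. Combining these inequalities gives

$$\phi_H\preceq\phi_{H'}+\phi_{H''}+12M\delta+12LM^3\delta.\qquad\square$$

**Proposition 3.2.** *For every arc $e$, we have $\phi_e\preceq\psi_e+2M\delta$.*

*Proof.* We claim that, for all $a\in\mathcal A_e$ and $b\in\mathcal D_e$,

$$F_e(a)\,t_b\theta_a\preceq F_e(b)\,t_b\theta_a+\delta t_b. \tag{4}$$

If $a$ and $b$ meet, then $F_e(a)=F_e(b)$ and (4) is clear. Otherwise $a_p\ne b_p$ at some position $p$ of both words, and

$$t_b(\delta-\theta_a)=t_b[u^e_p\ne a_p](\delta-\theta_a)+t_b[u^e_p\ne b_p](\delta-\theta_a).$$

The first term lies in $\mathcal K_4$ by Lemma 2.2(i). The second is a combination of null monomials. Thus $t_b\theta_a\preceq\delta t_b$, which gives (4) because $0\le F_e\le1$.

Add (4) over all $a$ and $b$. Since $\pm(1-\sum_bt_b)\in\mathcal K_1$, we may replace $\sum_bt_b$ by $1$. This yields $\phi_e\preceq\psi_eZ_e+M\delta$. Finally,

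$$\psi_eZ_e\preceq(1+M\delta)\psi_e\preceq\psi_e+M\delta.\qquad\square$$

*Proof of Theorem 3.1.* Lemma 3.1(i) and (3) give $1-\varepsilon/2\preceq\phi_G$. Adding Propositions 3.1 and 3.2 over the $2n-1$ components, we obtain

$$1-\frac\varepsilon2\ \preceq\ \sum_e\psi_e+48\,nLM^3\delta\ =\ \sum_e\psi_e+\frac\varepsilon2.$$

Apply any $\Lambda\in\mathcal R$, and let $\zeta$ be given by (2). Then

$$g\zeta\ge\hat g\zeta=\sum_e\Lambda(\psi_e)\ge1-\varepsilon.\qquad\square$$

## 4. Formulations for arbitrary capacities

Call a nonnegative function *flat* on an interval if its maximum there is at most $1+\varepsilon/2$ times its minimum. The domain of a monotone function with integer values in $[0,2^L)$ can be split into $O(L/\varepsilon)$ intervals on which it is flat. By taking a common refinement, the same holds for two such functions at once.

In this section we apply Theorem 3.1 with $\varepsilon/2$ in place of $\varepsilon$, and we use $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$.

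### 4.1. Network design and lot-sizing

*Proof of Theorem 1.1.* Put $c_e=d_eU_e$. Choose $O(L/\varepsilon)$ intervals $I_{ei}$ on which both $x_e-l_e$ and $\lceil x_e/d_e\rceil$ are flat. Let $\lambda_{ei}=\min I_{ei}$. Let $Q$ consist of the points $(x,y)$ of the linear relaxation of $Y$ for which some $\zeta\in Q_W$ satisfies

$$x_e\ge\sum_i\lambda_{ei}\zeta_{ei},\qquad y_e\ge\sum_i\lceil\lambda_{ei}/d_e\rceil\zeta_{ei},\qquad e\in E.$$

Then $Q$ contains the integer points of $Y$. For fixed integer $y$, the feasible $x$ form a flow polytope with integer vertices. Hence $Q\supseteq Y$.

Given $\alpha,\gamma\ge0$, the vector

$$g_{ei}=\alpha_e(\lambda_{ei}-l_e)+\gamma_e\lceil\lambda_{ei}/d_e\rceil$$

is monotone, and the cost of a point of $Q$ is at least $g\zeta$. Conversely, let $x$ be a feasible flow with vector $\zeta\in W$. Setting $y_e=\lceil x_e/d_e\rceil$ gives a point of $Y$ whose cost is at most $(1+\varepsilon/2)g\zeta$, by flatness. So $\min_Wg\zeta$ is at least the optimum over $Y$ divided by $1+\varepsilon/2$. Theorem 3.1 completes the proof. □

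The LSSP of [1], with capacities allowed to vary, has the following constraints for periods $t=1,\dots,T$:

$$s_{t-1}+x_t=D_t+s_t,\qquad x_t=\sum_{j\in N}w_{jt},\qquad x_t\le d_ty_t,\qquad w_{jt}\le c_{jt}z_{jt}.$$

In addition, $s_0=s_T=0$, $s,w\ge0$, $y_t\in\{0,\dots,U_t\}$ and $z_{jt}\in\{0,1\}$.

**Corollary 4.1.** *A feasible LSSP set with positive integer data has a semidefinite relaxation of size polynomial in its encoding length and $1/\varepsilon$, and a linear relaxation of size quasi-polynomial in these quantities. Each has value at least $1-\varepsilon$ times the optimum for all nonnegative linear costs on $(s,x,w,y,z)$.*

*Proof.* Let $B_t$ consist of the supplier arcs of period $t$ in parallel, followed in series by the production arc. Put $B_t$ in parallel with $G_{t-1}$, omitting this step for $t=1$. Append a stock arc in series and call the result $G_t$.

The stock arc has lower bound $D_1+\dots+D_t$ and one cost-free module of size $D_1+\dots+D_T$. It carries $x_1+\dots+x_t$, so its flow minus its lower bound is $s_t$. Apply Theorem 1.1 to $G_T$. □

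### 4.2. The set $X$

Every linear inequality in $(x,z,y)$ can be written as

$$\sum_{j\in N}\big(\alpha_jx_j+\alpha'_j(c_jz_j-x_j)+\beta_j(1-z_j)\big)+\gamma y+\gamma'(U-y)\ge\gamma_0 \tag{5}$$

with $\alpha,\alpha',\beta,\gamma,\gamma'\ge0$. To see this, add large multiples of the identities $x_j+(c_jz_j-x_j)+c_j(1-z_j)=c_j$ and $y+(U-y)=U$.

For example, let $\sum_{j\in S}c_j=(\mu-1)d+r$ with $\mu$ integer and $0<r\le d$. The generalized flow cover inequality of [1, Proposition 2.4] then reads

$$\sum_{j\in S}\big((c_jz_j-x_j)+\min\{c_j,r\}(1-z_j)\big)+ry\ge r\mu.$$

**Theorem 4.1.** *Let $C=\sum_jc_j$ and $2(C+dU)<2^L$. There is a convex set $Q\supseteq X$ with the following property. Whenever (5) has nonnegative coefficients, has $\gamma_0\ge0$, and is valid for $X$, it holds on $Q$ with right-hand side $(1-\varepsilon)\gamma_0$. The set $Q$ can be given by a formulation of either type (a) or type (b) of Theorem 1.1.*

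*Proof.* We have $X=\{0\}\cup X_1$, where $X_1=X\cap\{y\ge1\}$. On $X_1$ the constraints $z_j\le y$ are redundant.

Take parallel arcs $0,1,\dots,n$, followed in series by an arc with bounds $C$ and $C+dU$. This last arc has a single interval and will have cost zero. Arc $0$ has bounds $1$ and $dU$, and intervals

$$I_{0i}=\{(i-1)d+1,\dots,id\},\qquad i=1,\dots,U.$$

Note that $U\le n$. Arc $j\in N$ has bounds $0$ and $c_j$, and its flow represents $c_j-x_j$. Choose its intervals so that both $x_j$ and $c_j-x_j$ are flat. In particular, the value corresponding to $x_j=0$ forms an interval by itself.

Let $B_{ji}$ be the convex hull of the pairs $(x_j,z_j)$ with $c_j-x_j\in I_{ji}$, $z_j\in\{0,1\}$ and $x_j\le c_jz_j$. This is a segment or a point. Define $Q_1$ by

$$\zeta\in Q_W,\qquad y=\sum_ii\,\zeta_{0i},\qquad(x_j,z_j)\in\sum_i\zeta_{ji}B_{ji}\quad(j\in N).$$

The last condition is linear once multipliers are introduced for the endpoints of the segments.

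An integer point of $X_1$ gives a feasible flow with $dy$ on arc $0$ and $c_j-x_j$ on arc $j$. Every point of $X_1$ is a convex combination of integer points of $X_1$. Hence $Q_1\supseteq X_1$.

Consider a valid inequality (5). Let $g'_{ji}$ be the minimum of its $j$-th summand over $B_{ji}$, and let $g'_{0i}=\gamma i+\gamma'(U-i)$. The vector $g_{ei}=\min_{i'\ge i}g'_{ei'}$ is monotone. On $Q_1$, the left-hand side of (5) is at least $g'\zeta\ge g\zeta$.

Now take a feasible flow, with vector $\zeta\in W$. On each of the arcs $0,\dots,n$, keep or increase the flow so that it lies in an interval $i'$ attaining the minimum that defines $g_{ei}$. Let $y$ be the index $i'$ for arc $0$. Read off each $x_j$, and choose the cheapest binary $z_j$ with $x_j\le c_jz_j$.

The total flow is still at least $C$, so $\sum_jx_j\le dy$ and we have a point of $X_1$. By flatness, the left-hand side of (5) at this point is at most $(1+\varepsilon/2)g\zeta$. Hence $\min_Wg\zeta\ge\gamma_0/(1+\varepsilon/2)$, and Theorem 3.1 proves the claim on $Q_1$.

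The claim also holds at the origin, and therefore on $Q=\mathrm{conv}(\{0\}\cup Q_1)$. To formulate $Q$, replace $\Lambda(1)=1$ in (1) by $0\le\Lambda(1)\le1$. All other constraints are homogeneous, and $\Lambda(1)=0$ forces $\zeta=0$ and $(x,z,y)=0$. □

### 4.3. Knapsack sets

For knapsack sets the dependence on $L$ can be removed.

**Corollary 4.2.** *Consider a feasible minimum knapsack set, or a maximum knapsack set in which every item fits, with $n\ge3$ binary variables and positive integer data. It has a linear relaxation of size $(n/\varepsilon)^{O(\log n/\log\log n)}$ and a semidefinite relaxation of size $(n/\varepsilon)^{O(1)}$. Each has relative error at most $\varepsilon$ for every nonnegative objective.*

*Proof.* Frank and Tardos [13] show that any $a\in\mathbb Z^{n+1}$ can be replaced, in polynomial time, by an integer vector $\bar a$ with entries of $O(n^3)$ bits such that $\mathrm{sign}(a\xi)=\mathrm{sign}(\bar a\xi)$ for all $\xi\in\{0,\pm1\}^{n+1}$. Applied to the weights and the right-hand side, this leaves the set unchanged and gives $L=O(n^3)$.

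For minimum knapsack, take one arc with a single module for each item. Put these arcs in parallel, followed by a cost-free arc whose lower bound is the demand and whose capacity is the total weight. Apply Theorem 1.1 and project onto the module variables.

For maximum knapsack, we may assume that the constraint is not redundant. Complement the variables and use accuracy $\varepsilon/n$. The absolute error is at most $\varepsilon/n$ times the total profit. Since every item fits, the total profit is at most $n$ times the optimum. □

The semidefinite bound is polynomial in both $n$ and $1/\varepsilon$. This answers the semidefinite version of the question of [24]. For fixed $\varepsilon$, the linear bound is asymptotically smaller than that of Proposition 1.2, with gap arbitrarily close to $1$ instead of $2$.

## 5. Conclusions and future research

For nonnegative costs on two-terminal series-parallel networks, one cost-independent formulation reduces the relative gap to $\varepsilon$. This holds for arbitrary integer capacities and any depth of the decomposition. The formulation has polynomial size if a semidefinite constraint is allowed, and quasi-polynomial size if it must be linear. The exponents are large, and we make no claim of practical efficiency.

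Some restriction on the network appears necessary. Take $n$ customers with demands $a_j$, two sources each with supply $\frac12\sum_ja_j$, and a unit fixed charge on each of the $2n$ arcs. The optimum is $n$ if the $a_j$ can be split into two parts of equal sum, and at least $n+1$ otherwise. Theorem 1.1(a) for such networks, with $\varepsilon=1/(n+2)$, would solve Partition in quasi-polynomial time.

We have not obtained a linear formulation of polynomial size. The only superpolynomial ingredient is Proposition 2.1. A linear $\delta$-test of weight $(L/\delta)^{O(1)}$ would make every linear formulation in this paper polynomial in size, and we leave its existence open.

## 6. Appendix

We use the Margulis–Gabber–Galil graphs [15, Theorem 8.2]. For every perfect square $R$ there is an explicit $8$-regular multigraph on $R$ vertices whose normalized adjacency matrix $A_0$ satisfies $\|A_0-J\|\le5\sqrt2/8<1$. Here $J$ is the matrix with all entries $1/R$, and the norm is the spectral norm.

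*Proof of Proposition 2.2.* Start from the $1/5$-test of Proposition 2.1, with function $\theta_0$, field $\mathbb F_q$ and polynomials $f_w$. Its weight is $L^{O(1)}$.

Consider the pairs $i=(r,\ell)$, where $r\in\mathbb F_q^k$ and $\ell:\mathbb F_q\to\mathbb F_2$ is $\mathbb F_2$-linear. There are $R=q^{k+1}=L^{O(1)}$ of them, and $R$ is a perfect square. Put

$$\chi_i(w)=\ell(f_w(r)),\qquad s_i=[\chi_i=0],\qquad\bar s=\frac1R\sum_is_i.$$

A nonzero element of $\mathbb F_q$ is annihilated by exactly half of the maps $\ell$. Thus $\bar s=(1+\theta_0)/2$, and

$$w_p\big(\tfrac35-\bar s\big)\in\mathcal K_2. \tag{6}$$

Let $A$ be a fixed power of $A_0$ such that $B=A-J$ has norm at most $1/10$. The matrix $A$ is symmetric and stochastic, with $O(1)$ nonzero entries in each row. Let $\tau$ be the least integer with $(4/5)^\tau\le\delta$.

For every walk $i_1,\dots,i_j$ in the support of $A$ with $1\le j\le\tau$, add the check $(\chi_{i_1},\dots,\chi_{i_j})$. The added weight is $R\,2^{O(\tau)}=(L/\delta)^{O(1)}$.

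Let $S=\mathrm{diag}(s_i)$, and define the following functions of $w$:

$$v_0=\mathbf 1,\qquad v_{j+1}=SAv_j,\qquad\theta=\|v_\tau\|^2/R.$$

At $w=0$ we have $S=I$, so $\theta(0)=1$. For $1\le j\le\tau$, each entry of $v_j$ is a linear combination of products $s_{i_1}\cdots s_{i_j}$ along walks. Each such product is a *single* atom of an added check. Hence the entries of $v_0,\dots,v_\tau$ are combinations of monomials of degree $1$. In particular, $\theta\in\mathcal K_1$.

Let $v=v_j$ with $j<\tau$. Both $S$ and $J$ are orthogonal projections. All entries of $Jv$ are equal, so $\|SJv\|^2=\bar s\|Jv\|^2$. Expanding the squares gives

$$\|SAv\|^2=\tfrac54\bar s\|Jv\|^2+5\|SBv\|^2-\big\|S(\tfrac12J-2B)v\big\|^2.$$

Therefore

$$\begin{aligned}\tfrac45\|v\|^2-\|SAv\|^2={}&\tfrac54\big(\tfrac35-\bar s\big)\|Jv\|^2+\big\|S(\tfrac12J-2B)v\big\|^2+\tfrac34\|(I-J)v\|^2\\&+5\|(I-S)Bv\|^2+5\,v^{\top}\big(\tfrac1{100}I-B^2\big)v.\end{aligned}$$

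The matrix $\frac1{100}I-B^2$ is positive semidefinite. So the last four terms are sums of squares of combinations of monomials of degree $2$, and they lie in $\mathcal K_2$. Also $\|Jv\|^2\in\mathcal K_1$. Multiplying the identity by $w_p$, and using (6) and (R1), gives

$$w_p\big(\tfrac45\|v_j\|^2-\|v_{j+1}\|^2\big)\in\mathcal K_3.$$

Add these relations for $j=0,\dots,\tau-1$ with weights $(4/5)^{\tau-1-j}/R$. The sum telescopes to $w_p\big((4/5)^\tau-\theta\big)$. Hence $w_p(\delta-\theta)\in\mathcal K_3$. □
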